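# The Latency of Bandwidth-Optimal Allgather on Symmetric Direct-Connect Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication steps an exactly bandwidth-optimal allgather needs on a given bidirectional topology, when shards may be divided arbitrarily. Zhao et al. conjectured that on every circulant graph a breadth-first schedule is bandwidth-optimal, so that the diameter $D$ suffices. We disprove this conjecture, and then prove its intended conclusion at large diameter using different schedules. Every abelian Cayley graph whose diameter exceeds a fixed polynomial in its degree $d$ has a bandwidth-optimal allgather with exactly $D$ steps. A condition on the diameter is necessary.

We also determine the number of steps, up to factors depending only on $d$, for every connected vertex-transitive graph of degree $d\ge3$. It is $\Theta_d(D)$ if the graph has no clique on $d$ nodes. Otherwise it is $\Theta_d(N)$, where $N$ is the number of nodes. The constants in these results are large.

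## 1 Introduction

An allgather on a direct-connect network pays for each communication step and for the load on the busiest link in that step. Both costs have simple lower bounds. The number of steps is at least the diameter, and each node must receive $N-1$ shards over $d$ links. A schedule that meets both bounds is optimal on its topology for every data size, link latency and link bandwidth.

Zhao et al. [1] obtained such schedules for tori and distance-regular graphs by breadth-first broadcast (BFB). They conjectured that BFB succeeds on all circulant graphs. This raises a broader question: *when all nodes of a network look alike, how much latency does bandwidth optimality cost?*

Symmetry between nodes does not give symmetry between links, and shortest paths may strongly favor some kinds of link. Yet bandwidth optimality requires all links to carry the same amount of new data in every step, including the first and the last. With only $D$ steps, data bound for the farthest nodes can never wait for this balance to be restored.

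We prove three results.

1. **Optimal schedules for abelian Cayley graphs.** If $D$ exceeds a fixed polynomial in $d$, one schedule meets both lower bounds exactly. For each degree, this covers all but finitely many circulant graphs and twisted tori.
2. **A dichotomy for vertex-transitive graphs.** For $d\ge3$, bandwidth optimality takes $\Theta_d(D)$ steps if there is no $d$-clique, and $\Theta_d(N)$ steps if there is one.
3. **A disproof of the BFB conjecture.** It fails on a 21-node circulant graph. At large diameter, BFB can lose a factor approaching $d/4$ in bandwidth.

The main text states the results and the techniques. All proofs are in the appendix.

## 2 Background & Related Work

**BFB schedules.** In a BFB schedule, each node receives in step $t$ exactly the shards of the nodes at distance $t$. Zhao et al. [1] show that BFB is bandwidth-optimal on distance-regular graphs, and that this property passes to Cartesian products. They report a proof of their circulant conjecture for degree 4, and they check twisted tori by computation up to $10^4$ nodes.

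**Gossiping.** Bermond, Kodate and Pérennes [6] reduce gossiping on a Cayley graph to one broadcast that uses the generators evenly. They and later authors [7, 8] obtain optimal protocols from additional symmetry, such as an automorphism that permutes the generators cyclically. Their links carry one whole shard per step, so their protocols have at least $(N-1)/d$ steps. Our Lemma 1 is a fractional form of their reduction. Serving an independent set of nodes last is also an idea from this literature.

**General topologies.** SCCL [5] finds optimal schedules for small networks with a solver. Tree packing gives optimal throughput on general networks [2, 3, 4], but in a pipelined model that does not charge for steps. Yang [4] names joint bandwidth and delay optimality as a next step. Our clique lower bound is a quantitative instance of the minimality-or-saturation dilemma described in [2].

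**Tools.** We use theorems of Kleitman and West [9] and Kneser [10], stated where needed. We also borrow Prim's greedy tree construction, canonical shortest words [11], random delays [12], and the idea of combining a cheap tree with a few shortest paths [13]. Lemma 7 is an elementary relative of known results on linear growth [14].

## 3 Formal Model

### 3.1 Topology, Schedule & Cost

We use the model of [1]. A topology $G$ is a connected simple $d$-regular graph with $N$ nodes and diameter $D$. Each edge consists of two opposite **links**, each of bandwidth $B/d$.

Each node starts with a **shard** of size $M/N$, which may be cut into finitely many chunks of any sizes. In one step, a node may send on each link any data it held before that step. There is no coding. An **allgather** delivers every shard to every node.

We measure data in shards. If $\ell_t$ is the largest link load in step $t$, a $T$-step schedule costs
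$$T_L=\alpha T,\qquad T_B=\frac{M/N}{B/d}\sum_{t=1}^T\ell_t .$$
Always $T\ge D$ and $\sum_t\ell_t\ge (N-1)/d$. A schedule is **BW-optimal** if the second bound is an equality. In that case every link carries exactly $\ell_t$ in step $t$, and no node receives redundant data.

Let $\tau(G)$ be the least number of steps in a BW-optimal allgather on $G$. Reversing a schedule gives the same results for reduce-scatter [1].

### 3.2 Balanced Broadcasts

Fix a root $o$ and a group $\mathcal G$ of automorphisms that is transitive on nodes. A **class** is an orbit of links. Each node has the same number $d_c$ of incoming and of outgoing links in class $c$. Write $|v|$ for the distance from $o$ to $v$, and put $V_r=\{v:|v|\le r\}$ and $f(r)=|V_r|$.

A **broadcast** is an out-tree rooted at $o$, with integer steps $\sigma(v)$ that start at $\sigma(o)=0$ and strictly increase along its links. Nodes outside the tree have $\sigma=\infty$. The broadcast is **complete** if the tree spans $G$. All our random objects have finite support.

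The **load** of a random broadcast is
$$x_t(c)=\frac1{d_c}\,\mathbb E\,\#\{\text{class-}c\text{ links used in step }t\}.$$
It is **balanced** if, for each $t$, the load does not depend on $c$.

**Lemma 1.** *If $G$ has a balanced random complete broadcast with $T$ steps, then $\tau(G)\le T$.*

## 4 Overview of Results and Approach

An abelian Cayley graph has a finite abelian group $\Gamma$ as its node set. It joins $v$ to $v+s$ for each $s$ in a generating set $S=-S$ with $0\notin S$. Circulant graphs are the case of cyclic $\Gamma$.

**Theorem 1.** *There is an absolute constant $C_0$ such that every abelian Cayley graph of degree $d\ge2$ and diameter $D\ge(C_0d)^{704}$ has $\tau(G)=D$.*

**Theorem 2.** *For every $d\ge3$ there is a constant $C_d$ such that the following holds for every connected vertex-transitive graph $G$ of degree $d$.*

1. *If $G$ has no $d$-clique, then $D\le\tau(G)\le C_dD$.*
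2. *If $G$ has a $d$-clique, then $(N-1)/d\le\tau(G)\le C_dN$.*

For example, triangle-free Cayley expanders of fixed degree need $\Theta(\log N)$ steps. The cubic Cayley graphs of $\mathrm{PSL}_2(p)$ on the standard generators of orders 2 and 3 also have logarithmic diameter [15], but they need $\Theta(N)$ steps.

For $3\le h\le D$, let $G_{h,D}$ be the Cayley graph of $\mathbb Z_h\times\mathbb Z_{2D+1}$ with generators $\pm(0,1)$, $\pm(1,1)$, and $(x,0)$ for all $x\ne0$. Its degree is $d=h+3$. It is circulant when $\gcd(h,2D+1)=1$.

**Theorem 3.** *The graph $G_{h,D}$ has diameter $D$.*

1. *It has no BW-optimal BFB schedule. The BW runtime of any BFB schedule is at least $\frac{d(D-h+1)}{2(2D+1)}$ times the lower bound. In particular, $G_{3,3}\cong C(21,\{3,7,10\})$ refutes the conjecture of [1].*
2. *If $D\le\frac15h\ln h$, then $\tau(G_{h,D})>D$.*

So the threshold in Theorem 1 must be at least of order $d\log d$.

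**Approach.** We first construct a nearly balanced broadcast. A forest with balanced classes serves most nodes, and a sparse set of paths reaches the roots of that forest. A random delay smooths the loads over time. Some nodes are left uninformed on purpose, and deliveries to them then remove the remaining imbalance exactly.

## 5 Balancing Techniques

### 5.1 Padding

**Intuition:** An underused class can inform a node ahead of schedule. This may create a gap in a later step, which is filled in the same way. The total amount delivered early equals the accumulated imbalance.

The **imbalance** of a random broadcast up to step $t$ is
$$I_t=\sum_{j\le t}\sum_c d_c\Big(\max_{c'}x_j(c')-x_j(c)\Big).$$
It is subadditive in the loads. For any balanced load pattern $x'$,
$$I_t\le 2d\sum_{j\le t}\sum_c d_c\,|x_j(c)-x'_j(c)|.\tag{1}$$
We call the double sum in (1) the **discrepancy** from $x'$.

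The **supply** $a_t(c)$ is the expected number of nodes with $\sigma>t$ that have a class-$c$ link from a node with $\sigma<t$.

**Lemma 2.** *Suppose a random broadcast uses at most $T$ steps, and every neighbor of a node with $\sigma=\infty$ has $\sigma<T$. If $I_t\le a_t(c)$ for all $t\le T$ and all $c$, then $\tau(G)\le T$.*

### 5.2 Balanced Forests

**Intuition:** By duality, balanced trees exist if, for any prices on the classes, some tree costs no more than average. A greedy tree does so. Unless cliques interfere, it leaves a margin, which we spend on making many nodes leaves.

Call $(G,\mathcal G)$ **tight** if removing some class with $d_c=1$ leaves components of $d$ nodes. These components are necessarily cliques.

**Lemma 3.** *Every connected vertex-transitive graph has $\tau(G)\le2\,d!\,N$.*

**Lemma 4.** *Suppose $d\ge3$ and $(G,\mathcal G)$ is not tight. For each integer $1\le R\le N$, there is a $\mathcal G$-invariant random pair $(Z,F)$ such that:*

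1. *$Z$ is an independent set, and $F$ is a spanning out-forest of $G-Z$ of depth less than $R$;*
2. *each node lies in $Z$ with probability $\delta\ge1/(32d^3)$;*
3. *each node is a root of $F$ with probability at most $2/R$;*
4. *all links have the same probability of lying in $F$.*

### 5.3 Random Delays

**Intuition:** A forest may use one class early and another late. Under a delay whose distribution grows slowly and geometrically, these offsets barely affect the load in any step.

**Lemma 5.** *Let $L\ge1$ be an integer and $0<\varepsilon,\zeta\le\frac12$. There is a random integer $\theta\in[0,\Theta]$ with $\Theta=O(\frac L\varepsilon\log\frac1\zeta)$ such that, writing $p_j=\Pr(\theta=j)$ and $P(j)=\Pr(\theta\le j)$,*
$$\sum_{i\le j}|p_i-p_{i-a}|\le\varepsilon\big(P(j-L)+\zeta\big)\quad\text{for all }j\text{ and }0\le a\le L.\tag{2}$$
*In particular,*
$$P(j)\le2P(j-L)+\zeta.\tag{3}$$

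## 6 Schedules for Abelian Cayley Graphs

Take $o=0$ and $\mathcal G=\{v\mapsto\pm v+g\}$, so the classes are the pairs $\{s,-s\}$. Put $q=C_0d$, where $C_0$ is a sufficiently large absolute integer.

**Lemma 6.** *In an abelian Cayley graph, $f(t)\le(1+d/t)f(t-1)$ for $t\ge1$. Hence $f(r+a)\le2f(r)$ whenever $r\ge2da$.*

**Intuition:** The farthest nodes must be reached on time, but a sparse tree suffices to reach them. In the early steps this tree consists of rays $e,2e,3e,\dots$, and there is too little supply to pad it by Lemma 2. We balance those steps exactly by additive arguments. Afterwards the supply is much larger than the tree.

Call a set **descending** if it contains $0$ and each of its other nodes has a neighbor in the set that is closer to $0$.

**Definition (Backbone).** Let $w\ge q^{12}$ be an integer with $D\ge w^8$. A backbone of scale $w$ is a random broadcast with informed set $K$, together with a random descending set $Y$, satisfying the following conditions.

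- **(C1)** $\sigma(v)\le|v|+w$ on $K$. Every node with $|v|\ge D-w^7$ lies in $K$ and has $\sigma(v)=|v|$.
- **(C2)** $I_t=0$ for $t\le w^7$, and $I_t\le q^{-7}f(t)$ for all $t$.
- **(C3)** Every node $v$ has some $y\in Y$ with $|v|=|y|+|v-y|$ and $|v-y|\le w$.
- **(C4)** For $r\ge w$, we have $\mathbb E|V_r\setminus K|\ge f(r)/q$ and $\mathbb E|(Y\cap V_r)\setminus K|\le q^{-8}f(r)$.
- **(C5)** Each class has, with probability at least $\frac12$, a **spare link**: a link from a node with $\sigma<w$ to a node outside $K$.

**Proposition 1.** *Let $d\ge3$ and $D\ge q^{704}$. Then $G$ has a backbone, or $G\cong C(N,\{1,\dots,k\})$ with $d=2k$.*

**Proposition 2.** *If $d\ge3$ and $G$ has a backbone, then $\tau(G)=D$.*

The graphs $C(N,\{1,\dots,k\})$ are treated directly, which completes Theorem 1.

## 7 Schedules for Vertex-Transitive Graphs

**Intuition:** If the graph grows like a ring, then $N=O_d(D)$ and Lemma 3 suffices. Otherwise a ball of bounded radius is much larger than a path across it. We can then reach all forest roots cheaply, layer by layer.

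**Lemma 7.** *For all $d$ and $\kappa$ there are $r_0$ and $C$ with the following property. Every connected vertex-transitive graph of degree $d$ has $N\le CD$, or has $f(r)\ge\kappa r$ for some $1\le r\le r_0$.*

**Proposition 3.** *Suppose $d\ge3$ and $(G,\mathcal G)$ is not tight. If $f(r)\ge2^{12}d^4r$ for some $r\ge1$, then $\tau(G)=O_{d,r}(D)$.*

## 8 Concluding Remarks

On abelian Cayley graphs of large diameter, bandwidth optimality costs no latency, although breadth-first schedules may fail to attain it. On vertex-transitive graphs of fixed degree $d\ge3$, it costs at most a constant factor unless there is a $d$-clique.

We have not optimized the constants, and our bounds do not reach practical cluster sizes. We leave open whether $\tau(G)\le D+1$ for every abelian Cayley graph, and whether the theorems extend to unidirectional topologies.

# Appendix

- §A proves the balancing lemmas.
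- §B proves Theorem 1.
- §C proves Theorem 2.
- §D proves Theorem 3.

## A Proofs for the Balancing Techniques

**Proof of Lemma 1.** Cut the shard of node $u$ into one chunk for each outcome of the broadcast and each $g\in\mathcal G$ with $g(o)=u$. The size of the chunk is the probability of the outcome times $N/|\mathcal G|$. Send it along the image of that outcome under $g$.

Class $c$ has $Nd_c$ links. In step $t$, each of them carries $N\cdot d_cx_t(c)/(Nd_c)=x_t(c)$. Thus all links have the same load $\ell_t$, and $d\sum_t\ell_t=N-1$. ∎

**Proof of Lemma 2.** Put $\ell_t=\max_cx_t(c)$, and let $\sigma$ denote the original steps. We build a new broadcast step by step. After step $t$, all nodes with $\sigma\le t$ will be informed, and every class will have had load $\ell_j$ in each step $j\le t$.

In step $t$, first make those original transmissions whose heads are still uninformed. This gives each class load at most $\ell_t$. While some class $c$ is below $\ell_t$, the expected number of informed nodes is less than
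$$1+d\sum_{j\le t}\ell_j=\mathbb E\,\#\{v:\sigma(v)\le t\}+I_t .$$
So the expected number of informed nodes with $\sigma>t$ is less than $I_t\le a_t(c)$. In some outcome, a node counted by $a_t(c)$ is therefore still uninformed. Inform it over class $c$, splitting the outcome if necessary so as not to exceed $\ell_t$. There is at most one split per class and step, so this process ends.

Any node still uninformed after step $T$ has $\sigma=\infty$, so all its neighbors were informed before step $T$. Inform it in step $T$ over a uniformly random incoming link. This adds equal load to all classes. Apply Lemma 1. ∎

**Greedy trees.** Let $\omega$ assign prices to the classes, with $\sum_cd_c\,\omega(c)=0$. Order the classes as $c_1,c_2,\dots$ by nondecreasing price. Grow a spanning out-tree from $o$, always adding a link of the earliest class that leads to a new node. Number its links $1,\dots,N-1$ in order of addition. This tree depends only on the ordering of the classes.

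For each class $c_i$ except the last, put $k_i=d_{c_1}+\dots+d_{c_i}$ and $\Delta_i=\omega(c_{i+1})-\omega(c_i)$. The first $i$ classes form a regular digraph, so its components are strongly connected. By transitivity they have a common size $h_i\ge k_i+1$, which divides $N$.

The greedy tree fills one such component before entering another. Hence link $j$ has class later than $c_i$ exactly when $h_i\mid j$. The zero-sum condition gives
$$\omega(c_m)=\sum_i\Delta_i\big(\mathbf 1_{m>i}-1+k_i/d\big).$$
A prefix or suffix $J$ of $\{1,\dots,N-1\}$ contains at most $|J|/h_i$ multiples of $h_i$. The total price of its links is therefore at most
$$-|J|\sum_i\Delta_i\gamma_i,\qquad\text{where }\ \gamma_i=1-\frac{k_i}d-\frac1{h_i}\ge\frac{k_i(d-1-k_i)}{d(k_i+1)}\ge0.\tag{4}$$
If $k_i\le d-2$, then $\gamma_i\ge1/(2d)$. If $k_i=d-1$ and $(G,\mathcal G)$ is not tight, then $h_i\ge d+1$ and $\gamma_i\ge1/(2d^2)$.

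**Proof of Lemma 3.** Let $T=2\,d!\,N$. Suppose no random complete $T$-step broadcast is balanced. By hyperplane separation, there are prices $\omega_t$, with $\sum_cd_c\,\omega_t(c)=0$ for every $t$, under which every complete $T$-step broadcast has positive price.

Some ordering of the classes sorts $\omega_t$ in at least $2N$ steps. Number $2N$ of these steps consecutively, and take the greedy tree for this ordering. Send its link $j$ in the selected step $j+\theta$, where $\theta$ is uniform on $\{0,\dots,N-1\}$.

In each selected step, the links that can be sent form a prefix or a suffix, and each is sent with probability $1/N$. By (4), the expected price is nonpositive. This is a contradiction, so Lemma 1 applies. ∎

**Proof of Lemma 4.** Every connected $N$-node graph of minimum degree at least 3 has a spanning tree with at least $N/4$ leaves [9]. Choose an independent set $Z_0$ of at least $N/(4(d+1))$ of these leaves. Delete them and orient the remaining tree $F_0$ away from any root.

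Put $p=1/(4d^2)$. Given zero-sum prices $\omega$, let $\Delta=\sum_i\Delta_i\ge\max_c|\omega(c)|$. The price of $F_0$ is at most $(N-1)\Delta$. By (4), the price of the greedy tree is at most $-(N-1)\Delta/(2d^2)$. Their mixture with weights $p$ and $1-p$ thus has nonpositive price.

By separation, some distribution on greedy trees, mixed with $F_0$ in these proportions, has expected class counts proportional to $d_c$. Use this mixture, with $Z=Z_0$ for $F_0$ and $Z=\varnothing$ otherwise.

Choose a uniform residue modulo $R$, and delete the tree links entering nodes whose depth has that residue. The resulting trees have depth less than $R$. Each tree link survives with probability $1-1/R$, and the expected number of roots is at most $1+N/R\le2N/R$. Finally apply a uniform element of $\mathcal G$. All four properties follow, with $\delta\ge p/(4(d+1))$. ∎

**Proof of Lemma 5.** Let $\gamma=\varepsilon/(4L)$. Choose $\Theta$ minimal so that $\eta=1/((1+\gamma)^{\Theta+1}-1)\le\zeta$. Set $P(j)=\eta((1+\gamma)^{j+1}-1)$ for $0\le j\le\Theta$. On this interval $p_j=\gamma(P(j-1)+\eta)$ is increasing. So for every $j$,
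$$\sum_{i\le j}|p_i-p_{i-1}|\le2\gamma(P(j)+\eta)\le2\gamma(1+\gamma)^L(P(j-L)+\eta).$$
Since $(1+\gamma)^L\le2$, summing over $a\le L$ unit shifts gives (2). Taking $a=L$ gives (3). ∎

## B Proofs for Abelian Cayley Graphs

### B.1 Words

A **word** is a vector $x\in\mathbb N^S$. Its length is $\|x\|=\sum_s x_s$, and its value is $\sum_s x_ss\in\Gamma$. A **relation** is a word of value $0$.

Fix any total order on words that refines length and is preserved by addition. A word is **standard** if it is the least word with its value. Standard words are shortest words, and their subwords are standard.

**Proof of Lemma 6.** Consider triples $(x,s,j)$, where $x$ is standard of length $t$ and $1\le j\le x_s$. There are $t(f(t)-f(t-1))$ of them. Removing $j$ copies of $s$ gives a shorter standard word, which together with $s$ determines the triple. So there are at most $df(t-1)$ triples. The second claim follows from $(1+d/r)^a\le e^{1/2}$. ∎

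We also use the following **rounding fact**. If a word $x$ lies in the real span of relations $y_1,\dots,y_k$, then its value $v$ satisfies
$$|v|\le\tfrac12\sum_i\|y_i\|.\tag{5}$$
Indeed, write $x=\sum\lambda_iy_i$ and subtract the nearest integer from each $\lambda_i$. The result is an integer vector of value $v$ whose $\ell^1$ norm obeys the bound. Negative entries are harmless because $S=-S$.

A **height function of range $\rho$** is a linear functional $\phi$ on $\mathbb R^S$ that vanishes on all relations of length at most $2\rho+1$ and has $\max_{s\in S}\phi(s)=1$. It assigns a well-defined height $\phi(v)$ to each $v\in V_\rho$. Heights are additive along links within $V_\rho$, and $\phi(-v)=-\phi(v)$ and $|\phi(v)|\le|v|$.

### B.2 Proof of Proposition 1

Assume that $G$ is not of the form $C(N,\{1,\dots,k\})$.

#### Step 1: Rays and the two regimes

Put $\rho_0=q^{84}$ and $n=q^{87}$. By (5), the relations of length at most $2\rho_0+1$ span a proper subspace of $\mathbb R^S$. Choose a height function $\phi$ of range $\rho_0$ that vanishes on a generator only if that generator lies in this subspace. Choose $b\in S$ with $\phi(b)=1$, and let $U=\{s\in S:\phi(s)=0\}$. By (5), every multiple of an element of $U$ is at distance less than $n$ from $0$.

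Order words by the following criteria, in turn:

1. smaller length;
2. more letters from $U\cup\{\pm b\}$;
3. lexicographic order of the numbers of letters in the classes;
4. lexicographic order.

Call $e\in S$ a **ray** if the word of $n+1$ copies of $e$, or of $-e$, is standard. The set $E$ of rays is symmetric, avoids $U$, and contains no involution. It is nonempty because $D>dn$. A standard word has at most $n$ copies of each generator outside $E$.

For every $e\in E$ and $j\le n$, the word of $j$ copies of $e$ is standard. To check this, suppose $n+1$ copies of $-e$ form a standard word. The first three criteria are invariant under negation, so the standard word of $je$ uses only $\pm e$. Being shortest, it consists of $j$ copies of one of them. If that one were $-e$, then $2je=0$ and $|(j+1)e|\le j-1$, which is impossible.

**Wide regime: $|E|\ge4$.** Put $w=q^{12}$ and $\rho=\rho_0=w^7$, so that $d^3\rho\le n$. Standardness gives two properties.

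- **(W1)** If $ie_1=je_2$ with $e_1,e_2\in E$ and $1\le i,j\le n$, then $i=j$ and $e_1=e_2$.
- **(W2)** If $e\in E\setminus\{\pm b\}$ and $j\le n$, then no shortest word for $je$ has a letter in $U\cup\{\pm b\}$.

**Narrow regime: $E=\{\pm e\}$.** Put $w=q^{88}$ and $\rho=D-2w^7$. We keep the order on words but replace $\phi$, $b$ and $U$.

Let $\mathcal L$ be the span of the relations of length at most $2n+2$. It is proper by (5). Replacing $n+1$ copies of a generator outside $E$ by their standard word decreases a word and preserves it modulo $\mathcal L$. Repeating this, $j$ copies of any $s\in S$ are congruent modulo $\mathcal L$ to $j'e+y$, with $|j'|\le j$ and $\|y\|\le dn$.

Divide by $j$ and let $j\to\infty$. This shows that $s\equiv\lambda_se$ for some $|\lambda_s|\le1$. So $\mathcal L$ is a hyperplane, and it is the kernel of the functional $\phi(s)=\lambda_s$.

A relation outside $\mathcal L$ spans $\mathbb R^S$ together with $d-1$ relations of length at most $2n+2$. By (5), its length is at least $2D-2d(n+1)>2\rho+1$. Thus the new $\phi$ has range $\rho$. Set $b=e$ and $U=\{s:\phi(s)=0\}$.

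#### Step 2: The first $\rho$ steps

A **twin** of a ray $e$ is a generator $s\ne e$ such that $s-e$ has order at most $d$. It has the same height as $e$. No twin is a ray or equals $\pm b$, and distinct rays have no common twin. In the narrow regime these facts follow from heights. In the wide regime, multiply by the orders involved and use (W1) and (W2).

We define one or two deterministic broadcasts, called **plans**. A plan uses each of its generators exactly once in each of the steps $1,\dots,\rho$.

- **Case I: some ray $e_0$ has no twin.** Take $\phi(e_0)>0$ and put $E'=\varnothing$. There is one plan, with generators $S$. Put $z_t=te_0$.
- **Case II: every ray $e$ has a twin $e'$.** Choose twins with $(-e)'=-e'$, and let $E'$ be their set. There are two plans, each of probability $\frac12$. The first has generators $S\setminus(E'\cup U)$, and the second has generators $E'\cup U$. Put $z_t=te_0'$ for some ray $e_0$ of positive height.

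In either case the first $\rho$ steps will be balanced. In step $t$, a generator $s\notin U$ informs the **front node**
$$v(s,t)=\begin{cases}ts,&s\in E\cup E',\\ \operatorname{sgn}(\phi(s))\,(t-1)b+s,&\text{otherwise.}\end{cases}$$
Its sender $v(s,t)-s$ is $0$ or a front node of step $t-1$ in the same plan.

**Claim.** Within a plan:

- (a) $|v(s,t)|=t$, and no shortest word for $v(s,t)$ has a letter in $U$.
- (b) The front nodes are distinct.
- (c) In the plan containing $z_t$, no other front node in $V_t$ has the height of $z_t$ and differs from it by an element of order at most $d$.

*Proof.* (a) This is immediate if $|\phi(v(s,t))|>t-1$. Otherwise we are in the wide regime, and $h\,v(s,t)=hte$ for some $h\le d$ and $e\in E\setminus\{\pm b\}$. Standardness and (W2) then give (a).

For (b) and (c), first consider two front nodes whose generators both lie in $E\cup E'$. Suppose they have equal heights and differ by an element of order at most $d$. Then their generators and steps agree. This follows from heights in the narrow regime, and from (W1) after multiplying by at most $d^3$ in the wide regime.

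For the rest of (b), equal front nodes have the same step $t$ by (a), and we may assume $t\ge2$. Nodes of the form $\operatorname{sgn}(\phi(s))(t-1)b+s$ are distinct from one another. By (W2), they also differ from $te$ for $e\in E\setminus\{\pm b\}$.

For the rest of (c), we are in Case I, and $h\,v(s,j)=hte_0$ with $s\notin E$, $h\le d$ and $j\le t$. Then $j=t$, by heights if $e_0=b$ and by distances otherwise. If $t=1$ or $e_0=b$, then $s$ is a twin of $e_0$, a contradiction. Otherwise (W2) is violated. ∎

It remains to place the generators in $U$, if there are any. In step 1, each $u\in U$ informs the node $u$.

For $1\le t<\rho$, let $X_t$ be the component of $z_t$ in the graph formed by the plan's front nodes in $V_t$ and the $U$-links between them. Its nodes all have height $t\phi(e_0)$. Each generator has at most one front node at that height, so $|X_t|\le d-|U|$. We claim that
$$|(X_t+W)\setminus X_t|\ge|W|\qquad\text{for all }W\subseteq U.\tag{6}$$

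Put $W_0=W\cup\{0\}$, and let $H$ be the stabilizer of $X_t+W_0$ under translation. Kneser's theorem [10] states that
$$|X_t+W_0|\ge|X_t+H|+|W_0+H|-|H|.$$
If (6) fails, then $|H|\le|X_t+W_0|<d$. By (c), $z_t$ is the only node of $X_t$ in its coset of $H$, so $|X_t+H|\ge|X_t|+|H|-1$. Kneser's inequality then gives $|X_t+W_0|\ge|X_t|+|W|$, a contradiction.

By (6) and Hall's theorem, the generators in $U$ can inform distinct nodes of $(X_t+U)\setminus X_t$ in step $t+1$. These nodes are not front nodes, by (a) and the definition of $X_t$. Their heights are positive and differ for different $t$, so no node is informed twice. In the narrow regime $X_t=X_1+z_t-z_1$, and we use translates of one matching.

The nodes informed from $X_t$ lie within distance $|X_t|\le d-1$ of $z_t$. So each plan stays in $V_\rho$, has $\sigma(v)\le|v|+d$, and satisfies
$$|K\cap V_r|\le1+d(r+d).\tag{7}$$

#### Step 3: Spare links

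Step 4 will add only nodes outside $V_\rho$, so the spare links found here remain spare.

**Case II.** Given a class, choose $s$ in it with $\phi(s)\le0$. The plan that does not use $s$ never informs the node $s$. Hence $(0,s)$ is spare with probability at least $\frac12$.

**Case I, wide regime.** Let $s\in U$. By (6), some $x\in X_1$ has $x+s\notin X_1$, and $x+s$ is not a front node. The set of front nodes is symmetric, and every informed node of negative height is a front node. So $(-x,-x-s)$ is spare.

Now let $s\notin U$, and suppose its class has no spare link. Then $K$ contains $ie+js$ for all $e\in E$ and $0\le i,j\le3d$. By (7), $K\cap V_{6d}$ has fewer than $(3d+1)^2$ nodes, so two of these coincide for each $e$.

Take rays $e_1\ne\pm e_2$. We obtain $i_1e_1=j_1s$ and $i_2e_2=j_2s$, with all coefficients at most $3d$ in absolute value. They are all nonzero, since $s$, $e_1$ and $e_2$ have nonzero heights. Then $i_1j_2e_1=i_2j_1e_2$ contradicts (W1).

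**Case I, narrow regime.** Here we alter one transmission. Let $\widehat\Gamma\le\Gamma\times\mathbb R$ be generated by the pairs $(s,\phi(s))$. Projection identifies its ball of radius $\rho$ with $V_\rho$, and $\phi$ is a homomorphism on $\widehat\Gamma$. The set $Q=\{v\in\widehat\Gamma:0<\phi(v)\le1\}$ meets each coset of $\langle b\rangle$ once. It contains $S^+=\{s\in S:\phi(s)>0\}$.

Suppose $Q=S^+$. Then $b+\ker\phi\subseteq S$, and since $b$ has no twin, $\ker\phi=0$. So $\widehat\Gamma$ is a discrete subgroup of $\mathbb R$, with $S=\{\pm1,\dots,\pm k\}$ after scaling. This is the excluded graph.

Hence the image of $-S^+$ in $\widehat\Gamma/\langle b\rangle$ is a finite, nonempty, proper subset. It fails to be invariant under some generator $s_1\ne\pm b$, and therefore also under $-s_1$. Take $\phi(s_1)\le0$. There is then a front node $x\in-2b-S^+$ such that the coset of $y=x+s_1$ misses $-S^+$. None of the nodes $y-jb$ with $0\le j\le\rho-4$ is informed.

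In step 10, let $s_1$ inform $y$ from $x$, in place of its original target $z$. The node $z$ was never a sender, so the plan remains valid and balanced.

Let $\beta=\pm b$ have the sign of $\phi(z)$, and let $s$ be any generator. We have $|\phi(z)|\ge9$ and $|\phi(y)|\le4$. The original plan is periodic in the direction $\beta$, so $z+\beta$ is informed, and $z+s$ is informed exactly when $z+\beta+s$ is. Thus one of $(z+s,z)$ and $(z+\beta,z+\beta+s)$ is spare. This proves (C5) in all cases.

#### Step 4: Reaching the farthest nodes

For $e\in E$, put $\tilde e=e'$ in the second plan of Case II, and $\tilde e=e$ otherwise. Let $h_e\le d$ be the order of $\tilde e-e$. Call $v$ **far** if $|v|\ge D-w^7$.

For each far node we will choose a shortest path from $0$ whose first $\rho$ links follow some $\tilde e$. Every node $v'$ on these paths outside $V_\rho$ is then informed in step $|v'|$, from its predecessor on one of them. This extends the plan and gives (C1). By Lemma 6 and $D\ge w^8$,
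$$|V_r\setminus V_{D-2w^7}|\le(4d/w)f(r)\quad\text{for all }r.\tag{8}$$

**Narrow regime.** The standard word of a node $v$ consists of copies of one $e\in\{\pm b\}$ and at most $dn$ other letters. Round the number of copies down to a multiple $j$ of $h_e$. Then $j\tilde e=je$, so a shortest path to $v$ follows $\tilde e$ for $j$ links and has at most $dn+d\le w$ further links.

Let $Y$ be the union of these initial segments over all $v$. This gives (C3). For far nodes $j>\rho$, and we use these paths.

The added nodes and $Y\setminus K$ lie outside $V_\rho$. Thus (1) and (8) give (C2) and the second part of (C4).

For $w\le r\le\rho$ we have $\mathbb E|V_r\setminus K|\ge r/2$. In Case I, use the nodes $y-jb$ with $1\le j\le r-4$. In Case II, use the nodes $(t-1)b+b'$ with $1\le t\le r$, which the first plan misses. Also $|K\cap V_r|\le2dr$, by (7) and allowing for the altered transmission. Hence $\mathbb E|V_r\setminus K|\ge f(r)/(4d+1)$. Since $N\le2f(\rho)$, the first part of (C4) follows for all $r\ge w$.

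**Wide regime.** Take rays $e_1\ne\pm e_2$ and put $a=\lfloor w/4\rfloor$. By (W1), the nodes $ie_1+je_2$ with $|i|+|j|\le a$ are distinct, so $f(a)\ge2a^2$. For $w\le r\le D$, at least $r/(4a)$ disjoint balls of radius $a$ fit in $V_r$ along a shortest path. Therefore
$$f(r)\ge q^{11}r\qquad(w\le r\le D).\tag{9}$$

Put $m=q^{11}$. Let $Y$ consist of the values of standard words in which at most one coordinate is not a multiple of $m$. This set is descending. Rounding every coordinate of a standard word down to a multiple of $m$ gives (C3).

At most $1+dr$ words of length at most $r$ have fewer than two nonzero coordinates. In every other word defining $Y$, some coordinate $x_s$ is a positive multiple of $m$. Removing $0,\dots,m-1$ copies of $s$ gives $m$ standard words, and for fixed $s$ these families are disjoint. So
$$|Y\cap V_r|\le1+dr+df(r)/m.\tag{10}$$

The rounded word of a far node has more than $n$ copies of some generator $e$, which must be a ray. Follow $\tilde e$ for $h_e\rho\le n$ links, reaching $h_e\rho e$. Then use the remaining copies of $e$ in the rounded word, then its other generators one at a time, and finally the at most $w$ letters lost in rounding. This is a shortest path, and its middle part lies in $Y$.

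By (8)–(10), at most $q^{-10}f(r)$ nodes are added in $V_r$, for $r\ge w$. With (1), this gives (C2). Together with (7), (9) and (10), it also gives (C4). ∎

### B.3 Proof of Proposition 2

If $(G,\mathcal G)$ were tight, the removed class would be an involution and $N$ would be at most $2d$. So Lemma 4 applies.

Take $(Z,F)$ with $R=w^2$. Take $\theta$ from Lemma 5 with $L=w^3$, $\varepsilon=1/w$ and $\zeta=2^{-w}$, so that $\Theta\le w^6$. Choose the backbone, $(Z,F)$ and $\theta$ independently.

**Construction.** Enlarge $Y$ to a descending set $Y'$ by adding, for each root of $F$, a shortest path from the node given by (C3). Extend the backbone to each $v\notin K$ as follows.

- If $v\in Y'$, inform it in step $\theta+w+|v|$ from a neighbor in $Y'$ closer to $0$.
- If $v\notin Y'\cup Z$, let it have depth $j$ in the tree with root $v_0$. Inform it over its forest link in step $\theta+w+|v_0|+j$.
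- If $v\in Z\setminus Y'$, leave it uninformed.

Every sender is informed in time, because $\sigma(v)\le\theta+w+|v|$ on $K\cup Y'$. In the second rule, $|v_0|+j-|v|$ lies in $[0,2R-2]$. Nodes outside $K$ have $|v|<D-w^7$. So the broadcast has at most $D$ steps, and all neighbors of uninformed nodes are informed before step $D$.

By Lemma 2, it remains to prove $I_t\le a_t(c)$. For $t<w$ we have $I_t=0$. Fix $t\ge w$, and put
$$u=t-w,\qquad\mu=\mathbb E\big[f(u-\theta)\,\mathbf 1_{u-\theta\ge L}\big].$$
Let $\bar f(r)=f(\max(r,L))$ for $r\ge0$, and $\bar f(r)=0$ for $r<0$. Since $f(L)P(u-L)\le\mu$, (3) gives
$$\mathbb E\bar f(u-\theta)\le\mu+f(L)P(u)\le3\mu+\zeta f(L).\tag{11}$$
For $r\ge L$, the paths to the roots add at most $(2w/R)f(r+w)\le4f(r)/w$ nodes to $Y\cap V_r$ in expectation. So by (C4), for all $r$,
$$\mathbb E|(Y'\cap V_r)\setminus K|\le2q^{-8}\bar f(r).\tag{12}$$

**Supply.** Condition on $\theta$, and suppose $r=u-\theta\ge L$. Every node of $(Z\cap V_{r-2R})\setminus(K\cup Y')$ has all its neighbors informed before step $t$. By independence, (C4), Lemma 6 and (12), the expected number of such nodes is at least
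$$\big(\delta/(2q)-2q^{-8}\big)f(r)\ge q^{-5}f(r).$$
Hence $a_t(c)\ge q^{-5}\mu$.

If $P(u)\le\frac12$, then $\theta>u$ with probability at least $\frac12$, and (C5) gives $a_t(c)\ge\frac14$. Otherwise (3) gives $P(u-L)\ge\frac15$, so $q^{-5}\mu\ge q^{-5}f(L)/5\ge1$. In both cases,
$$a_t(c)\ge\max\big(q^{-5}\mu,\tfrac14\big).\tag{13}$$

**Imbalance.** Compare the new transmissions with the pattern in which every forest link into a node $v\notin K$ is used in step $\theta+w+|v|$. This pattern is balanced, by independence and Lemma 4(4).

A node of $Y'\setminus K$ contributes at most 2 to the discrepancy, and only if $|v|\le u-\theta$. For any other node $v$, the transmission is shifted by at most $L$ steps, and the shift is independent of $\theta$. By (2), it contributes at most $\varepsilon(P(u-|v|)+\zeta)$, and nothing if $|v|>u$.

By (1), (11) and (12), the new transmissions therefore have imbalance at most
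$$2d\Big[(4q^{-8}+\varepsilon)\,\mathbb E\bar f(u-\theta)+\varepsilon\zeta f(u)\Big]\le q^{-6}\mu+\zeta\bar f(u).$$

If $t\le w^7$, the backbone has imbalance zero. Also $\zeta\bar f(u)\le2^{-w}(w^7+1)^d\le\frac18$. So $I_t\le q^{-6}\mu+\frac18$.

If $t>w^7$, then $u-\theta\ge t-2w^6$, and Lemma 6 gives $\mu\ge f(t)/2$. By (C2),
$$I_t\le q^{-6}\mu+(\zeta+q^{-7})f(t)\le q^{-5}\mu .$$

In both cases (13) gives $I_t\le a_t(c)$. ∎

### B.4 Proof of Theorem 1

By Propositions 1 and 2, only $C(N,\{1,\dots,k\})$ remains. This includes the case $d=2$. Write $N-1=2k(D-1)+r$ with $1\le r\le2k$.

In each step $t<D$, let generator $\pm j$ inform $\pm((t-1)k+j)$. This leaves $r$ consecutive nodes. Generator $j$ can reach the first $\min(j,r)$ of them, and $-j$ can reach the last $\min(j,r)$.

Consider a set of generators whose extreme positive and negative members are $j$ and $-j'$, taking $0$ if there is none. It has at most $j+j'$ members, and it reaches $\min(j+j',r)\ge(j+j')r/(2k)$ nodes. By the fractional Hall theorem, the last step can give every generator load $r/(2k)$. Apply Lemma 1. ∎

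## C Proofs for Vertex-Transitive Graphs

**Proof of Lemma 7.** Put $\rho_i=(3^i-1)/2$, and choose $m\ge1$ with $4^m\ge\kappa\rho_m$. If $f(\rho_{i+1})\ge4f(\rho_i)$ for all $i<m$, then $f(\rho_m)\ge\kappa\rho_m$. Otherwise some $\rho=\rho_i$ with $i<m$ has $f(3\rho+1)<4f(\rho)$. We may assume that $D$ is large in terms of $\kappa$, since otherwise $N$ is bounded.

Take a shortest path of length $D$. Suppose a node $y$ is at distance exactly $2\rho+1$ from it, and that a nearest path node $x$ is at least $2\rho+1$ from both ends. Then $x$, $y$ and the two path nodes at distance $2\rho+1$ from $x$ are centers of four disjoint balls of radius $\rho$. These balls lie within distance $3\rho+1$ of $x$, which is impossible.

It follows that the ball of radius $D/3$ about a midpoint of the path stays within distance $2\rho$ of the path. With $a=\lfloor D/15\rfloor$, we get
$$f(5a)\le(D+1)f(2\rho)\le C'f(a),$$
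where $C'$ depends only on $d$ and $\kappa$.

In a ball of radius $4a$, a maximal set of nodes at pairwise distance more than $2a$ thus has at most $C'$ members. So every ball of radius $4a$ is covered by $C'$ balls of radius $2a$. By induction, a ball of radius $2a(j+1)$ is covered by $C'^j$ such balls. Since $D\le18a$, we conclude that $N\le C'^8f(2a)=O_{d,\kappa}(D)$. ∎

**Proof of Proposition 3.** Put $\kappa=2^{12}d^4$ and $R=4\kappa r$. By Lemma 3 we may assume $N\ge R$.

**Layers.** Choose a maximal set of **centers**, including $o$, at pairwise distance more than $2r$. Assign each node to a nearest center. Each resulting cell has radius at most $2r$ and at least $\kappa r$ nodes.

Join two centers if their distance is at most $4r+1$. In this graph every center is within $D$ hops of $o$. **Layer** $i$ is the union of the cells whose centers are $i$ hops from $o$. Let $m_i$ be its size. With $\Lambda=(d+1)^{7r}$, we have $m_0\le\Lambda$ and $m_i\le\Lambda m_{i-1}$.

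**Construction.** Take $(Z,F)$ from Lemma 4. Take an independent $\theta$ from Lemma 5 with $L=7r+R$, $\varepsilon=1/\kappa$ and $\zeta=1/(10\Lambda)$. Put $t_i=i(\Theta+L)$. After step $t_i+\theta$, serve layer $i$ in three stages.

1. In $5r$ steps, reach each center along a shortest path from a joined center in layer $i-1$. This stage is idle if $i=0$.
2. In the next $2r$ steps, reach each forest root in the layer along a shortest path from its center.
3. Send down the trees of these roots, one level per step.

Call the transmissions of the first two stages **path transmissions**. For bookkeeping, also count one dummy path transmission into $o$ at time $\theta$.

Keep only the first transmission into each node other than $o$, breaking ties arbitrarily. The resulting broadcast informs every node outside $Z$ before step $T=t_{D+1}=O_{d,r}(D)$. We check the remaining condition of Lemma 2.

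**Estimates.** Fix $t\ge1$, and put
$$\mu=\sum_im_iP(t-t_i-L),\qquad\nu=\zeta\sum_{i:\,t_i\le t}m_i .$$
Layer $i$ has at most $5m_i/\kappa+4rm_i/R$ expected path transmissions, or $7m_i/\kappa$ including the dummy. By (3), their expected number up to step $t$ is some $\pi\le14(\mu+\nu)/\kappa$.

By invariance, the tree rooted at a given node has, in expectation, a $1/N$ share of the forest links of each class. Here the tree is empty if the node is not a root. So the pattern that uses all links of the trees rooted in layer $i$ at time $t_i+\theta$ is balanced.

By (2), the actual timing of the forest links contributes at most $\varepsilon(\mu+\nu)$ to the discrepancy. Each path transmission adds at most one link and displaces at most one forest link, which is sent no earlier. These changes contribute at most $2\pi$. By (1),
$$I_t\le58d(\mu+\nu)/\kappa .$$

Since $Z$ is independent, every link into $Z$ starts in a tree of $F$. By invariance, the tree rooted at a given node has $\delta d_c$ expected class-$c$ links into $Z$. Each node of $Z$ is the head of $d_c$ such links, and it stays uninformed until a path transmission reaches it. Hence
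$$a_t(c)\ge\delta\mu-\pi .$$

If $\nu\le\mu$, these bounds give $I_t\le a_t(c)$, because $\delta\kappa\ge128d\ge116d+28$. This case covers all $t\ge t_1$, since completed layers count fully in $\mu$ and so $\nu\le\zeta(1+\Lambda)\mu$.

Otherwise $t<t_1$ and $\mu<\nu=\zeta m_0\le\frac1{10}$. Then $P(t-L)<\zeta$, so $P(t)\le3\zeta<\frac12$ by (3). With probability at least $\frac12$, only $o$ is informed by step $t$. Hence $a_t(c)\ge\frac12\ge I_t$. ∎

**Proof of Theorem 2.** Suppose $G$ has no $d$-clique. Then $(G,\mathcal G)$ is not tight. Apply Lemma 7 with $\kappa=2^{12}d^4$. If $N\le CD$, use Lemma 3, and otherwise use Proposition 3. This proves part 1.

The upper bound in part 2 is Lemma 3. For the lower bound, take a BW-optimal schedule and a node $v$ in a $d$-clique. Put $L_t=\ell_1+\dots+\ell_t$. After step $t$, the node $v$ holds exactly $1+dL_t$ units of data.

Each clique node has one incoming link from outside the clique. Everything that $v$ holds either started in the clique, entered the clique before step $t$, or arrived over the outside link of $v$ in step $t$. Therefore
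$$1+dL_t\le d+dL_{t-1}+\ell_t .$$
This gives $\ell_t\le1$. Since $\sum_t\ell_t=(N-1)/d$, there are at least $(N-1)/d$ steps. ∎

## D Proof of Theorem 3

Call the second coordinate, taken in $[-D,D]$, the **level**. Call the generators $(x,0)$ **horizontal**.

For $0\le j\le D$, the node $(x,j)$ is at distance $j$ from $0$ if $x\in\{0,\dots,j\}$ modulo $h$, and at distance $j+1$ otherwise. Negative levels are symmetric. So the diameter is $D$, and for $h\le t\le D$ the nodes at distance $t$ are exactly those in levels $\pm t$.

**Part 1.** In each BFB step $t$ with $h\le t\le D$, every node receives $2h$ shards while its horizontal links are idle. So the schedule is not BW-optimal. Only four incoming links are used, so $\ell_t\ge h/2$. Comparing $\sum_t\ell_t\ge(D-h+1)h/2$ with $(N-1)/d<(2D+1)h/d$ gives the stated ratio. The map $(x,j)\mapsto7x+3j$ identifies $G_{3,3}$ with $C(21,\{3,7,10\})$.

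**Part 2.** Suppose a BW-optimal schedule has $D$ steps. Each element of a shard travels along a spanning out-tree of depth at most $D$. Translate its root to $0$.

The paths to level $D$ use only $(0,1)$ and $(1,1)$. So a node in level $D-j$ lies on at most $j+1$ of these $h$ paths. For $0\le j<D$, at least $h/(j+1)$ nodes of level $D-j$ are therefore entered by non-horizontal links. The same holds on the negative side. Thus every tree has at least
$$2h\ln D\ge2h\ln h\ge10D$$
non-horizontal links, and their total load is at least $10DN$.

There are $4N$ such links, and BW optimality gives each of them total load $(N-1)/d<2D+1$. This is a contradiction, since $4(2D+1)\le10D$. ∎
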